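\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
\newcommand{\ra}{\rho_{\mathrm{async}}}
\newcommand{\rs}{\rho_{\mathrm{sync}}}
\newcommand{\bra}{\bar\rho_{\mathrm{async}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Monotonicity of Newman's $\alpha$-scheme for the Bradley--Terry model\\ on general graphs and observed outcomes}
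\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newman's $\alpha$-scheme computes the maximum likelihood estimator in the Bradley--Terry model and reduces to Zermelo's algorithm at $\alpha=1$. Han, Lu and Xu proved that its asynchronous convergence factor $\rho(\alpha)$ increases with $\alpha$, provided that the outcomes equal their expectations and the comparison graph is bipartite and consistently ordered. We study the question without these hypotheses. For arbitrary outcomes, graphs and update orders, we show that $(1+\rho)/(1-\rho)$ equals an increasing, order-independent function $\tau_\alpha$, up to an explicit error that grows like $\sqrt{\tau_\alpha}\log n$. When the graph has an isolated slow mode, $\rho$ itself is strictly increasing, so $\alpha=0$ is the unique optimal choice. This holds with high probability for sampled outcomes on strongly clustered stochastic block models, in every update order. We also prove that monotonicity holds for all population models on a given ordered graph if and only if the graph is consistently ordered, and we extend the positive half to arbitrary outcomes. Finally, we show that the observed and population asynchronous factors agree asymptotically on large stochastic block models, which Han, Lu and Xu left open.
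\end{abstract}

\section{Introduction}

Suppose that $n\ge3$ objects are compared in pairs, that $i$ beats $j$ a total of $w_{ij}\ge0$ times, and put $m_{ij}=w_{ij}+w_{ji}$. The Bradley--Terry (BT) model \cite{BT,Z} assigns a strength $\pi_i>0$ to each object and lets $i$ beat $j$ with probability $\pi_i/(\pi_i+\pi_j)$. We assume throughout that the directed graph of $(w_{ij})$ is strongly connected. The log-likelihood $\sum_{i,j}w_{ij}\log(\pi_i/(\pi_i+\pi_j))$ then has a unique maximizer $\widehat\pi$ with $\prod_i\widehat\pi_i=1$, the maximum likelihood estimator (MLE) \cite{F}.

Newman \cite{N} proposed to compute $\widehat\pi$ by the updates
\begin{equation}\label{eq:scheme}
\pi_i\leftarrow\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\qquad \alpha\ge0 .
\end{equation}
Zermelo's algorithm is the case $\alpha=1$. Updating the objects one after another (\emph{asynchronously}), Newman found in experiments that convergence slows down monotonically as $\alpha$ grows.

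The closest work to ours is that of Han, Lu and Xu \cite{HLX}, who analyzed the local convergence factor $\ra(\alpha)$. They showed that $\ra(\alpha)<1$ always holds. Their Theorem~4.3 establishes Newman's monotonicity under three hypotheses: the outcomes equal their expectations under a BT model, the comparison graph is bipartite, and one side is updated before the other. They reported a numerical failure of monotonicity for a random order. They left open the extension to general graphs, the extension to general outcomes, the effect of the update order, and the approximation of $\ra$ by its population version $\bra$ as $n\to\infty$.

After linearization, \eqref{eq:scheme} is a successive relaxation method for a graph Laplacian. For nonsingular Stieltjes matrices, Perron--Frobenius theory describes how the rate depends on under-relaxation and on the ordering \cite{V,Y}. That theory does not apply here, because the Perron root is $1$ and the rate is set by a subdominant eigenvalue, which may be complex. Energy estimates such as those in \cite{OZ} cover singular matrices, but they are upper bounds, and comparing two values of $\alpha$ also requires a lower bound.

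\paragraph{Contributions.} We address the four questions above.
\begin{enumerate}
\item \emph{General graphs, orders and outcomes.} Theorem~\ref{thm:two} bounds $(1+\ra)/(1-\ra)$ from both sides. The two bounds have the same leading term, which increases with $\alpha$ and does not depend on the order. Theorem~\ref{thm:exact} proves exact strict monotonicity under a spectral gap condition that also does not involve the order. Theorem~\ref{thm:zermelo} gives a dimension-free comparison with the synchronous Zermelo algorithm. It shows that the asynchronous scheme with $\alpha=0$ is faster in every population model in which no object has more than one eighth of the wins.
\item \emph{The exact scope of unconditional monotonicity.} On consistently ordered graphs, Theorem~\ref{thm:co} proves strict monotonicity for arbitrary outcomes beyond an explicit threshold, which is $0$ for population outcomes. Theorem~\ref{thm:iff} shows that every other ordered graph carries a population model for which monotonicity fails.
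\item \emph{Large stochastic block models.} Under the assumptions of \cite[Section~5.2]{HLX}, Theorem~\ref{thm:sbm} shows that $\ra-\bra\to0$ uniformly in $\alpha$. It also shows that $\alpha=0$ is exactly optimal for the sampled outcomes, in every order, when the model is strongly clustered.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:pre} sets up the linearization. Section~\ref{sec:gen} treats general graphs, Section~\ref{sec:co} consistently ordered graphs, and Section~\ref{sec:sbm} stochastic block models. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. Three longer proofs are in the appendix.

\paragraph{Notation.} We write $\one$ for the all-ones vector, $x^*$ for the conjugate transpose, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_X^2=x^*Xx$. For a positive diagonal matrix $X$, let $\Var_X(x)=\min_{z\in\C}\|x-z\one\|_X^2$. The comparison graph has an edge $ij$ when $m_{ij}>0$. Objects are labeled in the order in which they are updated, and this labeling is arbitrary unless we say otherwise.

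\section{Preliminaries}\label{sec:pre}

\subsection{Matrix representations and linearizations}

Let $p_{ij}=\widehat\pi_i/(\widehat\pi_i+\widehat\pi_j)$ and
\[
a_{ij}=m_{ij}p_{ij}p_{ji},\qquad d_i=\sum_ja_{ij},\qquad c_i=\sum_jw_{ji}p_{ij},\qquad r_i=\sum_jw_{ij}p_{ij}.
\]
Let $A=(a_{ij})$, let $E$ be its strictly lower triangular part, and let $D,C,R$ be the positive diagonal matrices with entries $d_i,c_i,r_i$. Put
\[
L=D-A,\qquad S=E^\top-E,\qquad P_\alpha=C+\alpha R,\qquad M_\alpha=P_\alpha-E,\qquad \Delta_\alpha=2P_\alpha-D .
\]
Then $2M_\alpha=\Delta_\alpha+L+S$, and $x^*Lx=\sum_{i<j}a_{ij}|x_i-x_j|^2$ vanishes only on multiples of $\one$. The likelihood equations say that $c_i=\sum_jw_{ij}p_{ji}$. Hence $2c_i-d_i=\sum_j(w_{ij}p_{ji}^2+w_{ji}p_{ij}^2)>0$, so $\Delta_\alpha\succ0$.

The right side of \eqref{eq:scheme} equals $\pi_i(1+g_i/(P_\alpha)_{ii})$, where $g$ is the gradient of the log-likelihood with respect to $\log\pi$, and both $g$ and $P_\alpha$ are evaluated at $\pi$. At $\widehat\pi$ the gradient vanishes and the Hessian is $-L$. In the coordinates $x=\log\pi-\log\widehat\pi$, the linearized update is therefore
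\[
x_i\leftarrow x_i-(Lx)_i/(P_\alpha)_{ii}.
\]
A synchronous pass has Jacobian $I-P_\alpha^{-1}L$, and an asynchronous pass has Jacobian
\[
T_\alpha=M_\alpha^{-1}(P_\alpha-D+E^\top)=I-M_\alpha^{-1}L .
\]
These matrices are diagonally similar to the Jacobians in \cite{HLX}. Normalizing to unit product linearizes to $\Pi=I-\one\one^\top/n$. The local convergence factors $\ra(\alpha)$ and $\rs(\alpha)$ are the spectral radii of $\Pi T_\alpha$ and $\Pi(I-P_\alpha^{-1}L)$. Multiplication by $\Pi$ replaces the eigenvalue $1$ belonging to $\one$ by $0$ and keeps the other eigenvalues.

We have $(P_1)_{ii}=\sum_jm_{ij}p_{ij}=\sum_jw_{ij}$, the number of wins of $i$. The Cauchy--Schwarz inequality gives $p_{ij}p_{ji}(|x_i|+|x_j|)^2\le p_{ij}|x_i|^2+p_{ji}|x_j|^2$, so
\begin{equation}\label{eq:edge}
\sum_{i<j}a_{ij}(|x_i|+|x_j|)^2\le x^*P_1x .
\end{equation}
In particular $L\preceq P_1$, so $1-\rs(1)$ is the smallest positive eigenvalue of $P_1^{-1}L$. Thus
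\begin{equation}\label{eq:poincare}
(1-\rs(1))\Var_{P_1}(x)\le x^*Lx .
\end{equation}

\subsection{Population models}

In a \emph{population model}, $w_{ij}=m_{ij}\pi_i^*/(\pi_i^*+\pi_j^*)$ for some strength vector $\pi^*$. Then $\widehat\pi$ is proportional to $\pi^*$, and
\begin{equation}\label{eq:pop}
C=D,\qquad r_i=\sum_ja_{ij}\pi_i^*/\pi_j^*,\qquad \Delta_\alpha=D+2\alpha R .
\end{equation}
The strengths and the positive edge weights $a_{ij}$ can be prescribed freely. We allow real $m_{ij}$. Since $T_\alpha$ is continuous in the counts and unchanged when they are all rescaled, strict inequalities between convergence factors can also be realized with integer $m_{ij}$. A bar marks a population quantity when the distinction matters.

\section{Convergence analysis on general graphs}\label{sec:gen}

We measure the asynchronous rate by
\[
t_\alpha=\frac{1+\ra(\alpha)}{1-\ra(\alpha)} .
\]
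As $\ra\to1$, this is asymptotically proportional to the number of passes per digit of accuracy. Let $0=\gamma_1<\gamma_2(\alpha)\le\dots\le\gamma_n(\alpha)$ be the eigenvalues of $\Delta_\alpha^{-1}L$, and put
\[
\tau_\alpha=\frac1{\gamma_2(\alpha)}=\max_{x^*Lx=1}\Var_{\Delta_\alpha}(x),\qquad
\vt_\alpha=\max_i\frac{d_i}{(\Delta_\alpha)_{ii}},\qquad
N_\alpha=\#\{j\ge2:\gamma_j(\alpha)\le2\gamma_2(\alpha)\}.
\]
None of these depends on the update order. Since $R\succ0$, the function $\tau_\alpha$ is strictly increasing and $\vt_\alpha$ is decreasing. In a population model $\vt_\alpha\le1$. We omit $\alpha$ when it is fixed.

\subsection{Local convergence factors}

The first lemma shows that the Cayley transform of $T$ is close to a Hermitian operator of norm $\tau$. It refines the M\"obius argument in \cite[Lemma~4.2]{HLX}. The idea that a symmetric problem governs slowly convergent relaxation goes back to Garabedian \cite{G}.

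\begin{lemma}\label{lem:cayley}
Equip $\V=\{x\in\C^n:\one^\top Mx=0\}$ with the inner product $\langle x,y\rangle=y^*Lx$. Then $T$ maps $\V$ to itself, its spectral radius on $\V$ is $\ra$, and $B=(I+T)(I-T)^{-1}$ is well defined on $\V$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $LBx=(\Delta+S)x$ for $x\in\V$.
\item The Hermitian part of $B$ is $H=H_0+H_1$. Here $H_0$ has quadratic form $\Var_\Delta$ and eigenvalues $1/\gamma_2,\dots,1/\gamma_n$, while $H_1\succeq0$ has rank at most one and $\|H_1\|\le\vt/2$.
\item If $\|x\|_L=1$ and $\langle Bx,x\rangle=u+\mathrm iv$, then $v^2+1\le2\vt u$. Hence $K=B-H$ satisfies $\|K\|^2\le2\vt\|H\|$.
\item If $\lambda$ is an eigenvalue of $T$ on $\V$ and $\zeta=(1+\lambda)/(1-\lambda)$, then $|\lambda|<1$ and
\[
\Re\zeta\le\frac{1+|\lambda|}{1-|\lambda|}\le\Re\zeta+2\vt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\one^\top MT=\one^\top M$ and $\one^\top M\one=\one^\top\Delta\one/2>0$, so $\V$ is an invariant complement of $\one$. Since $M(I-T)=L$, the map $I-T$ is invertible on $\V$ and $L(I-T)^{-1}x=Mx$ there. As $B=2(I-T)^{-1}-I$, this gives (a). The quadratic forms of $H$ and $K$ are therefore $x^*\Delta x$ and $x^*Sx$.

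Let $x\in\V$ with $\|x\|_L=1$. Then $x^*\Delta x=\Var_\Delta(x)+|\one^\top\Delta x|^2/\one^\top\Delta\one$, and these two terms define $H_0$ and $H_1$. The forms $\Var_\Delta$ and $\|\cdot\|_L^2$ are unchanged by adding multiples of $\one$, and the eigenvectors of $\Delta^{-1}L$ diagonalize both. This identifies the spectrum of $H_0$. Since $\one^\top(\Delta+S)x=0$,
\[
|\one^\top\Delta x|^2=\Big|\sum_{i<j}a_{ij}(x_j-x_i)\Big|^2\le\sum_{i<j}a_{ij}\le\frac\vt2\,\one^\top\Delta\one ,
\]
which proves (b). Next, $v=\sum_{i<j}a_{ij}\Im\big(\overline{(x_i+x_j)}(x_j-x_i)\big)$. By Cauchy--Schwarz,
\[
v^2\le\sum_{i<j}a_{ij}|x_i+x_j|^2=2x^*Dx-1\le2\vt u-1 ,
\]
which proves (c). Applied to an eigenvector, (c) gives $\Re\zeta>0$, hence $|\lambda|<1$, and
\[
\Re\zeta\le|\zeta|\le\frac{1+|\lambda|}{1-|\lambda|}\le\frac{2(1+|\lambda|^2)}{1-|\lambda|^2}=\frac{|\zeta|^2+1}{\Re\zeta}\le\Re\zeta+2\vt .\qedhere
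\]
\end{proof}

A lower bound on $\ra$ needs more than this, because a skew-Hermitian perturbation can lower the rightmost eigenvalue by much more than its norm. The $\log_2n$ bound in the next lemma is due to Kahan \cite{K}. The second bound replaces the dimension by the number of large eigenvalues.

\begin{lemma}\label{lem:kahan}
Let $H\succ0$ be Hermitian and $K$ skew-Hermitian, on a space of dimension at most $n$. Suppose that $H$ has $\nu$ eigenvalues larger than $\|H\|/2$. Then $H+K$ has an eigenvalue $\zeta$ with
\[
\Re\zeta\ge\|H\|-\|K\|\min\{\lceil\log_2n\rceil,\ C_0\log(2\nu)\},
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kahan}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $k_\alpha=\min\{\lceil\log_2n\rceil,\ C_0\log(2N_\alpha+2)\}$. For all strongly connected outcomes, every update order and every $\alpha\ge0$,
\[
\tau_\alpha-k_\alpha\sqrt{2\vt_\alpha\tau_\alpha}\ \le\ \frac{1+\ra(\alpha)}{1-\ra(\alpha)}\ \le\ \tau_\alpha+\tfrac52\vt_\alpha .
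\]
\end{theorem}

\begin{proof}
Let $h=\|H\|$, so that $\tau\le h\le\tau+\vt/2$. Every eigenvalue of $B$ has real part at most $h$, and Lemma~\ref{lem:cayley}(d) gives the upper bound. Because $H_1$ has rank at most one, $H$ has at most $N+1$ eigenvalues larger than $h/2\ge\tau/2$. Lemmas~\ref{lem:cayley} and~\ref{lem:kahan} give $t\ge h-k\sqrt{2\vt h}$. The right side increases with $h$ wherever it is positive, and $h\ge\tau$, so the lower bound follows.
\end{proof}

\subsection{Variation of convergence factors}

Theorem~\ref{thm:two} limits how badly monotonicity can fail on any instance.

\begin{corollary}\label{cor:mono}
For all strongly connected outcomes, every order and $0\le\alpha\le\beta$,
\[
\sqrt{t_\alpha}\le\sqrt{t_\beta}+(k_\beta+2)\sqrt{2\vt_\alpha}.
\]
In every population model, for every order and every $\alpha\ge0$,
\[
t_0\le\frac{(\sqrt{t_\alpha}+\sqrt2\,k_\alpha)^2}{1+2\alpha}+\frac72 .
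\]
\end{corollary}

\begin{proof}
The lower bound in Theorem~\ref{thm:two} implies $\sqrt{\tau_\beta}\le\sqrt{t_\beta}+k_\beta\sqrt{2\vt_\beta}$. Together with $t_\alpha\le\tau_\beta+\frac52\vt_\alpha$, this proves the first claim. In a population model, \eqref{eq:edge} gives $D+A\preceq D+R$. Hence $\Delta_\alpha\succeq(1+2\alpha)D-2\alpha L$ and
\begin{equation}\label{eq:growth}
\tau_\alpha\ge(1+2\alpha)\tau_0-2\alpha .
\end{equation}
Therefore $t_0\le\tau_0+\frac52\le\tau_\alpha/(1+2\alpha)+\frac72$, and the second claim follows.
\end{proof}

\begin{remark}
Consider any sequence of population models with $\tau_0/(\log n)^2\to\infty$. Then $t_\alpha=(1+o(1))\tau_\alpha$ and $t_\alpha\ge(1-o(1))(1+2\alpha)t_0$, uniformly in $\alpha\ge0$ and in the order. So the order has no effect to leading order, and $\alpha=0$ is asymptotically at least three times as fast as $\alpha=1$. The factor $1+2\alpha$ is attained for equal strengths, where $R=D$.
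\end{remark}

We next prove exact monotonicity when the slowest mode is isolated, as it is for two weakly linked communities. Define
\[
\chi_\alpha=\frac{\max_i(\Delta_\alpha)_{ii}/r_i}{\min_i(\Delta_\alpha)_{ii}/r_i}\ge1 .
\]
By \eqref{eq:pop}, a population model has $\chi_0\le\kappa^2$ if the strengths of compared objects differ by a factor of at most $\kappa$.

\begin{theorem}\label{thm:exact}
Consider any strongly connected outcomes and any update order.
\begin{enumerate}[label=(\alph*)]
\item If $(1-\gamma_2(\alpha)/\gamma_3(\alpha))^2\,\tau_\alpha\ge100\,\vt_\alpha\chi_\alpha$, then $\ra$ is differentiable at $\alpha$ and $\ra'(\alpha)>0$.
\item If $\gamma_3(0)\ge2\chi_0\gamma_2(0)$ and $\tau_0\ge400\,\vt_0\chi_0$, then $\ra$ is strictly increasing on $[0,\infty)$. In particular, $\alpha=0$ is its unique minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $e=\frac32\sqrt{\vt\tau}$ and $g=\tau-1/\gamma_3$. The hypothesis gives $g\ge\frac{20}3e\sqrt\chi$ and $\vt\le\tau/(100\chi)$. By Lemma~\ref{lem:cayley},
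\[
\|B-H_0\|\le\vt/2+\sqrt{2\vt\tau+\vt^2}<e .
\]
Along the segment from $H_0$ to $B$, the spectrum stays in the discs of radius $e$ around the eigenvalues of $H_0$. The disc around $\tau$ is disjoint from the others. It therefore contains exactly one eigenvalue $\zeta$ of $B$, which is simple and real. Any other eigenvalue $\zeta_1$ satisfies
\[
\Re\zeta_1+2\vt\le\tau-g+e+2\vt<\tau-e\le\zeta .
\]
By Lemma~\ref{lem:cayley}(d), $\zeta>1$, and $(\zeta-1)/(\zeta+1)$ is a simple, strictly dominant eigenvalue of $T$ on $\V$. This persists near $\alpha$, so $t=\zeta$ there and $\zeta$ is differentiable.

Take a real eigenvector $x\in\V$, so that $(\Delta+S)x=\zeta Lx$. Take a real $f$ with $Lf=\gamma_2\Delta f$ and $\|f\|_L=1$, so that $\|f\|_\Delta^2=\tau$. Write $x=bf+x_\perp+z\one$, with $x_\perp$ being $\Delta$-orthogonal to $f$ and $\one$. Projecting $(\zeta-H_0)x=(B-H_0)x$ away from the top eigenvector of $H_0$ gives
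\[
(g-e)\|x_\perp\|_L\le e(|b|+\|x_\perp\|_L).
\]
Thus $b\ne0$. After scaling to $b=1$, we have $\|x_\perp\|_L\le e/(g-2e)\le3/(14\sqrt\chi)$. Also $\|z\one\|_\Delta^2=\langle H_1x,x\rangle\le\vt$. Consequently
\[
\|x-f\|_\Delta^2\le\tau\|x_\perp\|_L^2+\vt\le\Big(\frac9{196}+\frac1{100}\Big)\frac\tau\chi<\frac{\|f\|_\Delta^2}{16\chi}.
\]
By the definition of $\chi$, this implies $\|x-f\|_R\le\frac14\|f\|_R$.

The eigenvalues of $B$ are exactly the roots of $\det(\Delta+S-\zeta L)$, since every null vector of this matrix lies in $\V$. Reversing the update order replaces $S$ by $-S=S^\top$ and leaves the determinant unchanged. The same argument thus yields a real $y=f+y_\perp+z'\one$ with $y^\top(\Delta+S-\zeta L)=0$, satisfying the same bounds as $x$. Differentiate $(\Delta_\alpha+S-\zeta L)x=0$ in $\alpha$ and multiply by $y^\top$. This gives
\[
\zeta'=\frac{2y^\top Rx}{y^\top Lx}.
\]
Here $y^\top Rx\ge(1-\frac12-\frac1{16})\|f\|_R^2>0$ and $y^\top Lx=1+y_\perp^\top Lx_\perp>0$. This proves (a).

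For (b), the identity $(\Delta_\alpha)_{ii}/r_i=(\Delta_0)_{ii}/r_i+2\alpha$ shows that $\chi_\alpha\le\chi_0$. The ratios $(\Delta_\alpha)_{ii}/(\Delta_0)_{ii}$ differ from one another by a factor of at most $\chi_0$. By the Courant--Fischer theorem, $\gamma_2(\alpha)/\gamma_3(\alpha)\le\chi_0\gamma_2(0)/\gamma_3(0)\le\frac12$. As $\tau_\alpha\ge\tau_0$ and $\vt_\alpha\le\vt_0$, part (a) applies at every $\alpha\ge0$.
\end{proof}

\subsection{Comparison with the synchronous Zermelo algorithm}

The preceding results are strongest for poorly connected graphs. The next one is also informative for well-connected graphs. Let $\eta=\max_i|c_i/d_i-1|$, which vanishes in a population model.

\begin{theorem}\label{thm:zermelo}
Let $\sigma=\rs(1)$ and suppose that $\eta\le\frac14$. For every graph and every order,
\begin{equation}\label{eq:zer}
\ra(0)\le\Big(1+\frac{8(1-\sigma)}{1+40\eta}\Big)^{-1/2}.
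\end{equation}
If $\eta<1/1400$ and no object has more than one eighth of all wins, then $\ra(0)<\rs(1)$.
\end{theorem}

\begin{proof}
Let $\alpha=0$, and let $x\in\V$ be an eigenvector of $T$ with eigenvalue $\lambda$ and $\|x\|_L=1$. Put $V=1/(1-\sigma)\ge1$, $v=\one^\top D\one$ and $U=M-L=E^\top+C-D$. For a matrix $X$ with $\one^\top X\one\ne0$, the form
\[
X^\sharp(y)=y^*Xy-\frac{(y^*X\one)(\one^\top Xy)}{\one^\top X\one}
\]
is unchanged when a multiple of $\one$ is added to $y$. We have $Ux=\frac\lambda{1-\lambda}Lx$, so $\one^\top Ux=0$. Also $\one^\top U\one\ge v/4$. Hence $\lambda/(1-\lambda)=U^\sharp(y)$, where $y$ is the shift of $x$ with $\one^\top Dy=0$.

Choose an edge $i<j$ with probability $2a_{ij}/v$, and let $Y_1=y_i$ and $Y_2=y_j$. Then $(E^\top)^\sharp(y)=\frac v2\Cov(Y_1,Y_2)$. For a suitable phase $\phi$ and every $z\in\C$,
\[
4|\Cov(Y_1,Y_2)|=\Var(Y_1+e^{\mathrm i\phi}Y_2)-\Var(Y_1-e^{\mathrm i\phi}Y_2)\le\E(|Y_1-z|+|Y_2-z|)^2 .
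\]
By \eqref{eq:edge} and \eqref{eq:poincare}, it follows that $|(E^\top)^\sharp(y)|\le V/4$.

To account for $C-D$, put $b_0=\one^\top(C-D)\one$, $b_1=\one^\top(C-D)y$ and $g=\one^\top E^\top y$. The centering of $y$ gives $y^*E^\top\one=-\bar g$ and $2g=\sum_{i<j}a_{ij}(y_j-y_i)$, so $|g|^2\le v/8$. Since $D\preceq P_1$, we have $y^*Dy\le V$ and hence $|b_1|\le\eta\sqrt{vV}$. Also $|b_0|\le\eta v$. Therefore
\[
|U^\sharp(y)-(E^\top)^\sharp(y)|\le\eta V+\frac{|b_1|^2+2|b_1||g|}{v/4}+\frac{|g|^2|b_0|}{v^2/8}\le\eta V+\eta V+3\eta V+\eta\le6\eta V .
\]
Thus $\zeta=(1+\lambda)/(1-\lambda)$ satisfies $|\zeta-1|\le(\frac12+12\eta)V$.

Since $\vt\le1/(1-2\eta)\le1+4\eta$, Lemma~\ref{lem:cayley}(c) gives $|\zeta-1|^2/\Re\zeta\le\Re\zeta+8\eta$. Distinguishing the cases $\Re\zeta\ge|\zeta-1|$ and $\Re\zeta<|\zeta-1|$, we obtain
\[
\frac{4|\lambda|^2}{1-|\lambda|^2}=\frac{|\zeta-1|^2}{\Re\zeta}\le|\zeta-1|+8\eta\le\frac{(1+40\eta)V}2 .
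\]
This is \eqref{eq:zer}.

The right side of \eqref{eq:zer} is less than $\sigma$ exactly when $8\sigma^2/(1+\sigma)>1+40\eta$. Let $W_i=(P_1)_{ii}$ and $W=\sum_iW_i$. Applying \eqref{eq:poincare} to the $i$th coordinate vector gives $(1-\sigma)W_i(1-W_i/W)\le d_i$. Moreover $\sum_id_i\le W/2$, because $p_{ij}p_{ji}\le\frac14$. If every $W_i\le W/8$, summing gives $\sigma\ge\frac37$. Then $8\sigma^2/(1+\sigma)\ge\frac{36}{35}>1+40\eta$.
\end{proof}

For population models, \eqref{eq:zer} reads $\bra(0)\le(9-8\sigma)^{-1/2}$. This bound is $\sigma^{4-o(1)}$ as $\sigma\to1$, a fourfold acceleration that holds uniformly in $n$.

\section{Convergence analysis on consistently ordered graphs}\label{sec:co}

Following Young \cite{Y}, call an ordered graph \emph{consistently ordered} if there are integers $h_i$ with $h_j=h_i+1$ for every edge $i<j$. Equivalently, every cycle has as many ascending as descending steps. Such graphs are bipartite, and the setting of \cite[Theorem~4.3]{HLX} is the case in which $h$ takes two values.

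The eigenvalues of $T_\alpha$ are the points at which
\[
Z_\alpha(\lambda)=M_\alpha(\lambda I-T_\alpha)=(\lambda-1)P_\alpha+D-\lambda E-E^\top
\]
is singular. For a consistently ordered graph and $\mu\ne0$, conjugation by $\operatorname{diag}(\mu^{h_i})$ transforms $Z_\alpha(\mu^2)$ into
\begin{equation}\label{eq:Q}
Q_\alpha(\mu)=D-\mu A-(1-\mu^2)P_\alpha .
\end{equation}
This is Young's scaling. In a population model it gives the quadratic eigenvalue problem of \cite[Lemma~4.3]{HLX}. For general outcomes $P_\alpha-D$ can be indefinite, and the definite linearization used there is no longer available. We count negative eigenvalues instead. Let
\[
\omega_\alpha=\max_i\frac{d_i}{(P_\alpha)_{ii}},\qquad \alpha_*=\max_i\frac{\max\{d_i-c_i,0\}}{r_i}.
\]
Since $d_i<c_i+r_i$, we always have $\alpha_*<1$. In a population model $\alpha_*=0$.

\begin{theorem}\label{thm:co}
Let the graph be consistently ordered, with arbitrary strongly connected outcomes. If $\ra(\alpha)>\max\{\omega_\alpha-1,0\}$, then $\ra$ is strictly increasing on $[\alpha,\infty)$. Consequently, $\ra$ is strictly increasing on $[\alpha_*,\infty)$, and
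\begin{equation}\label{eq:co}
\ra(\alpha)\le\max\{\omega_\alpha-1,\ \ra(\beta)\}\qquad\text{for all }0\le\alpha\le\beta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=\max\{\omega_\alpha-1,0\}$, so that $D-P_\alpha\preceq\delta P_\alpha$. Let $\mu^2$ be an eigenvalue of $T_\alpha$ of modulus $\ra(\alpha)>\delta$, and let $Q_\alpha(\mu)x=0$ with $x\neq0$. The quadratic $z\mapsto x^*Q_\alpha(z)x$ has real coefficients, and the product of its roots is $x^*(D-P_\alpha)x/x^*P_\alpha x\le\delta<|\mu|^2$. Hence $\mu$ is real, and we may take $\sqrt\delta<\mu<1$.

For $z>\sqrt\delta$, the derivative of $Q_\alpha(z)/z$ is $P_\alpha-(D-P_\alpha)/z^2\succ0$. As $Q_\alpha(1)=L$, we get $\one^\top Q_\alpha(\mu)\one<0$. So the symmetric matrix $Q_\alpha(\mu)$ has a negative eigenvalue in addition to the eigenvalue $0$. For $\beta>\alpha$, the matrix
\[
Q_\beta(\mu)=Q_\alpha(\mu)-(1-\mu^2)(\beta-\alpha)R
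\]
therefore has a negative second smallest eigenvalue. The second smallest eigenvalue of $Q_\beta(1)=L$ is positive. Thus $Q_\beta(z)$ is singular for some $z\in(\mu,1)$, and $\ra(\beta)\ge z^2>\ra(\alpha)$.

Since $\omega_\beta\le\omega_\alpha$, the hypothesis holds at every $\beta>\alpha$ too. This proves strict monotonicity on $[\alpha,\infty)$, and \eqref{eq:co} follows. For $\alpha>\alpha_*$ we have $\omega_\alpha<1$ and $\det T_\alpha=\prod_i(1-d_i/(P_\alpha)_{ii})>0$, so the hypothesis holds. Continuity covers the endpoint $\alpha_*$.
\end{proof}

Example~\ref{ex:data} shows that the term $\omega_\alpha-1$ in \eqref{eq:co} is needed. The next theorem shows that consistent ordering is needed as well. Some condition on the weights, such as that of Theorem~\ref{thm:exact}, is therefore unavoidable on any other ordered graph.

\begin{theorem}\label{thm:iff}
For a connected ordered graph $\mathcal G$, the following are equivalent.
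\begin{enumerate}[label=(\alph*)]
\item $\mathcal G$ is consistently ordered.
\item $\bra$ is strictly increasing on $[0,\infty)$ for every population model with comparison graph $\mathcal G$.
\item $\bra$ is nondecreasing on $[0,1]$ for every population model with comparison graph $\mathcal G$.
\end{enumerate}
In particular, (c) fails for every ordering of a nonbipartite graph.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:co} shows that (a) implies (b), and (b) clearly implies (c). For the remaining implication, see Appendix~\ref{app:iff}.
\end{proof}

\section{Asymptotic approximation}\label{sec:sbm}

We use the stochastic block model of \cite[Section~5.2]{HLX}. The objects form two communities of size $n/2$. Independently for each pair, $m_{ij}=\ell$ with probability $p$ within a community and with probability $q$ across communities, and $m_{ij}=0$ otherwise. Here $\ell$ is a positive integer. Outcomes are sampled independently from the BT model with strengths $\pi^*$, where $\prod_i\pi_i^*=1$ and $\max_{i,j}\pi_i^*/\pi_j^*\le\kappa$ for a constant $\kappa$. We assume that
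\[
\e=\sqrt{\frac{(\log n)^3}{n\min\{p,q\}}}\longrightarrow0 .
\]
Let $\bra$ refer to the population model with the same $(m_{ij})$ and $\pi^*$. We use the following consistency result, \cite[Theorem~5.4]{HLX}, which is derived there from \cite{HXC}: with probability at least $1-n^{-2}$ for large $n$, the MLE exists and
\begin{equation}\label{eq:cons}
\|\widehat\pi-\pi^*\|_\infty\le c(\kappa)\,\e/\sqrt\ell .
\end{equation}

Han, Lu and Xu showed that the observed and population asynchronous Jacobians are close in norm \cite[Theorem~5.7]{HLX}. The general eigenvalue perturbation bounds for nonnormal matrices deteriorate with $n$, so this does not by itself control the convergence factors. Part (a) below closes that gap with no additional assumption.

\begin{theorem}\label{thm:sbm}
There are constants $C_\kappa,c_\kappa>0$, depending only on $\kappa$, such that each of the following holds with probability tending to one.
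\begin{enumerate}[label=(\alph*)]
\item For an update order fixed in advance,
\[
\sup_{\alpha\ge0}|\ra(\alpha)-\bra(\alpha)|\le\frac{C_\kappa}{\sqrt{\log(1/\e)}} .
\]
\item If $q\le c_\kappa p$, then $\ra$ is strictly increasing on $[0,\infty)$, simultaneously for all update orders.
\item $\ra(0)<\rs(1)$, simultaneously for all update orders.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sbm}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[A round robin for which $\alpha=0$ is not optimal]\label{ex:tri}
Take the population model on a triangle with equal strengths and $a_{ij}=1$. With $y=2(1+\alpha)\lambda-2\alpha$,
\[
\det Z_\alpha(\lambda)=y^3-3\lambda y-\lambda^2-\lambda .
\]
At $\alpha=0$ this is $\lambda(\lambda-1)(8\lambda+1)$. At $(\alpha,\lambda)=(0,-\frac18)$, its partial derivatives in $\alpha$ and $\lambda$ are $-\frac{81}{64}$ and $\frac98$. Hence $\bra(\alpha)=\frac18-\frac98\alpha+O(\alpha^2)$.
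\end{example}

\begin{example}[Outcomes for which $\alpha=1$ is twice as fast as $\alpha=0$]\label{ex:data}
Fix $s\in(0,1)$, and define $p_{ij}$ from the strengths $(s/(1-s),b^2,b,1)$. Start from the flow $f_{23}=f_{32}=f_{24}=f_{42}=1$, add $\delta>0$ along the cycle $1\to4\to2\to3\to1$, and set $w_{ij}=f_{ij}/p_{ji}$. The graph is consistently ordered. Since the flow is balanced, these strengths solve the likelihood equations. We have $c_1=\delta$, $d_1=\delta(s+p_{31})$ and $(P_1)_{11}=\delta/(1-s)$.

Let $\delta\to0$ and then $b\to\infty$. The matrices $T_0$ and $T_1$ become block triangular. On the block of objects $2,3,4$, objects $3$ and $4$ copy the value of object $2$, which gives the eigenvalues $1,0,0$. The remaining eigenvalue $1-d_1/(P_\alpha)_{11}$ tends to $-s$ for $\alpha=0$ and to $s^2$ for $\alpha=1$. Thus $\ra(0)\to s$, $\omega_0-1\to s$ and $\ra(1)\to s^2$. So \eqref{eq:co} is attained in the limit by its first term.
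\end{example}

\begin{example}[Comparison with published experiments]
For a clustered graph with nearly equal strengths, \cite[Table~1]{HLX} reports the synchronous factor $0.837$ at $\alpha=0$. This corresponds to $\tau_0\approx1/0.163$ and $\tau_1\approx3\tau_0$. The leading term $t_\alpha\approx\tau_\alpha$ predicts asynchronous factors $0.720$ and $0.897$ at $\alpha=0$ and $\alpha=1$. The reported values are $0.706$ and $0.897$. This is only an illustration, since $\tau_0$ is too small here for our error bounds to guarantee such agreement.
\end{example}

\section{Conclusion}\label{sec:con}

The asynchronous convergence factor increases with $\alpha$ on every instance up to an explicit error. It does so exactly when the slowest mode is isolated, and it does so for all population models on an ordered graph precisely when that graph is consistently ordered. On large stochastic block models it is approximated by its population version.

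Two questions are not settled here. We have not determined whether the logarithmic factor $k_\alpha$ in Theorem~\ref{thm:two} can be reduced. We have also not decided whether $\bra(0)\le\bra(1)$ holds in every population model. For well-connected graphs, our general comparison is with the synchronous form of Zermelo's algorithm.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:kahan}}\label{app:kahan}

Let $\Pi_j$ project onto the first $j$ coordinates. We use the standard dyadic estimate for triangular truncation.

\begin{lemma}\label{lem:dyadic}
Suppose that $\|\Pi_jX(I-\Pi_j)\|\le c$ for all $j$. Partition the indices into $m$ consecutive blocks, and let $U$ be the strictly block upper triangular part of $X$. Then $\|U\|$ and $\|U+U^*\|$ are at most $c\lceil\log_2m\rceil$.
\end{lemma}
\begin{proof}
Split the blocks into two consecutive groups of at most $\lceil m/2\rceil$ blocks each. The part of $U$, or of $U+U^*$, that connects the two groups has norm at most $c$. The remainder is block diagonal, and the two corresponding principal submatrices of $X$ satisfy the hypothesis. Induct on $m$.
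\end{proof}

Choose an orthonormal basis $(e_j)$ in which $H+K$ is upper triangular. The $H_{jj}$ are then the real parts of its eigenvalues. Since $H-K$ is lower triangular, $\Pi_jH(I-\Pi_j)=\Pi_jK(I-\Pi_j)$, and so $\|H\Pi_j-\Pi_jH\|\le\|K\|$. Put $h=\|H\|$ and $\delta=h-\max_jH_{jj}$. Lemma~\ref{lem:dyadic} with singleton blocks gives $\delta\le\|K\|\lceil\log_2n\rceil$.

For the second bound, assume $\delta>0$ and put $w=\delta/2\le h/2$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ that vanishes outside $(-1,1)$. Let $F=\varphi((H-hI)/w)$. Then $F\succeq0$, $\|F\|=1$ and $\operatorname{tr}F\le\nu$. Below, $C_1$ depends only on $\varphi$.

Duhamel's formula gives $\|e^{\mathrm isH}\Pi_j-\Pi_je^{\mathrm isH}\|\le|s|\,\|K\|$. By Fourier inversion,
\[
\|\Pi_jF(I-\Pi_j)\|\le C_1\|K\|/w .
\]
Also $\|(H-H_{jj}I)e_j\|\le2\|K\|$, because $e_je_j^*=\Pi_j-\Pi_{j-1}$. Since $\varphi$ is Lipschitz and $\varphi((H_{jj}-h)/w)=0$, the spectral theorem gives $F_{jj}\le\|Fe_j\|\le C_1\|K\|/w$.

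Group the indices into consecutive blocks, closing a block as soon as the trace of $F$ on it reaches $\frac12$. There are at most $2\nu+1$ blocks. Each diagonal block is positive semidefinite, so its norm is at most its trace, which is at most $\frac12+C_1\|K\|/w$. By Lemma~\ref{lem:dyadic},
\[
1=\|F\|\le\tfrac12+\big(1+\lceil\log_2(2\nu+1)\rceil\big)C_1\|K\|/w .
\]
Hence $\delta=2w\le C_0\|K\|\log(2\nu)$. \qed

\subsection{Proof that (c) implies (a) in Theorem~\ref{thm:iff}}\label{app:iff}

Suppose that $\mathcal G$ is not consistently ordered. Define levels $h_i$ along a spanning tree. Some edge violates the level condition, and it closes a cycle whose numbers of ascending and descending steps differ by $\nu\ne0$. We construct a population model with
\begin{equation}\label{eq:fail}
\bra(\alpha)>\bra(\beta)\quad\text{for some }0\le\alpha<\beta\le1 .
\end{equation}

\emph{Step 1: reduction to the cycle.} Suppose that \eqref{eq:fail} holds on a connected subgraph with the induced order. Attach a new vertex $j$ to a neighbor $i$ in the subgraph, with $\pi_j^*=\delta\pi_i^*$ and $0<\delta<\bra(\alpha)$. As $a_{ij}\to0$, the Jacobian for a parameter $\alpha'\in[0,1]$ becomes block triangular. It keeps the old spectrum and gains the eigenvalue $\alpha'\delta/(1+\alpha'\delta)\le\delta$. So \eqref{eq:fail} survives for small $a_{ij}>0$. We add all remaining vertices in this way, and then all remaining edges with small weights. It therefore suffices to treat the cycle. Example~\ref{ex:tri} handles the triangle, so let the cycle be $v_0,v_1,\dots,v_{k-1}$ with $k\ge4$. These subscripts follow the cycle and not the update order.

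\emph{Step 2: two eigenvalues that cross.} Let $b,r>0$ be parameters and let $\epsilon>0$ be small. Give the edge $v_1v_2$ the weight $b\epsilon$ and all other edges the weight $1$. Give $v_0$ the strength $1$, give $v_1$ the strength $r/(1+b)$, and give all other vertices the strength $\epsilon$. By \eqref{eq:pop}, $r_{v_0}=1/\epsilon+O(1)$ and $r_{v_1}=r$. The other $r_i$ have positive limits that do not depend on $b$ or $r$.

For $\alpha>0$ and $\epsilon\to0$, the update of $v_0$ tends to the identity. Hence $T_\alpha$ tends to a block triangular matrix whose diagonal blocks are
\[
1,\qquad\lambda_1(\alpha)=\frac{\alpha r}{1+\alpha r},\qquad\widetilde T_\alpha .
\]
Here $\widetilde T_\alpha$ is the matrix of a pass over the path $v_2,\dots,v_{k-1}$ with $x_{v_0}$ held at $0$. It does not depend on $b$ or $r$.

Each update in this pass is a convex combination, with positive coefficients, of the values at a vertex and its neighbors. So $\widetilde T_\alpha$ is primitive and substochastic, with a row sum below $1$. Its Perron root $\lambda_2(\alpha)\in(0,1)$ is simple, strictly dominant and analytic in $\alpha>0$. Because the path contains an edge, $\widetilde T_0$ has positive trace, and so $\lambda_2(0+)>0$. The function
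\[
\Phi(\alpha)=\frac{\lambda_2(\alpha)}{\alpha(1-\lambda_2(\alpha))}
\]
is therefore nonconstant on $(0,1)$. Choose $\alpha_0\in(0,1)$ with $\Phi'(\alpha_0)\ne0$, and set $r=\Phi(\alpha_0)$. Then $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$ have a common value $\mu_0\in(0,1)$ at $\alpha_0$, and distinct derivatives $s_1\ne s_2$ there.

\emph{Step 3: the reduced problem.} Apply Young's scaling along the path obtained by deleting $v_1v_2$. It transforms $Z_\alpha(\mu^2)$ into the matrix \eqref{eq:Q}, except that the two entries of the edge $v_1v_2$ become $-b\epsilon\mu^{1\pm\nu}$. The diagonal entry at $v_0$ is $-(1-\mu^2)\alpha/\epsilon+O(1)$. Near $(\mu_0,\alpha_0)$, eliminating $v_0$ adds
\[
\frac{\epsilon\mu^2}{(1-\mu^2)\alpha}+O(\epsilon^2)
\]
to the four entries indexed by $\{v_1,v_{k-1}\}$. Put $c=\mu_0^2/((1-\mu_0^2)\alpha_0)$.

The resulting Schur complement is analytic in $(\mu,\alpha,\epsilon)$. At $\epsilon=0$ it is block diagonal, with the scalar block $1-(1-\mu^2)(1+\alpha r)$ and a symmetric block $\widetilde Q=\widetilde D-\mu\widetilde A-(1-\mu^2)\widetilde P$ corresponding to $\widetilde T_\alpha$. At $(\mu_0,\alpha_0)$, the kernel of $\widetilde Q$ is spanned by a positive unit vector $y=(y_2,\dots,y_{k-1})$. The $\mu$-derivatives of the scalar block and of $y^\top\widetilde Qy$ at this point are
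\[
\beta_1=2\mu_0(1+\alpha_0r)>0,\qquad\beta_2=\mu_0\,y^\top\widetilde Py+\mu_0^{-1}y^\top(\widetilde P-\widetilde D)y>0,
\]
where the second formula uses $y^\top\widetilde Qy=0$.

Put $\mu=\mu_0+\epsilon z$ and $\alpha=\alpha_0+\epsilon\xi$, with $\xi$ real. Eliminate also the subspace $y^\perp$, on which $\widetilde Q$ is invertible; this changes the remaining entries by $O(\epsilon^2)$. After division by $\epsilon$, the remaining $2\times2$ matrix converges, locally uniformly in $z$, to
\[
\begin{pmatrix}\beta_1(z-s_1\xi-z_1)&cy_{k-1}-b\mu_0^{1-\nu}y_2\\ cy_{k-1}-b\mu_0^{1+\nu}y_2&\beta_2(z-s_2\xi-z_2)\end{pmatrix}
\]
with real constants $z_1,z_2$. Now choose $b=cy_{k-1}/(\mu_0y_2)$. The product of the off-diagonal entries is $(cy_{k-1})^2(2-\mu_0^\nu-\mu_0^{-\nu})$, which is negative because $\nu\ne0$. Write it as $-\beta_1\beta_2g^2$ with $g>0$.

\emph{Step 4: loss of monotonicity.} Put $u_i=s_i\xi+z_i$. Let $\xi_0$ be the smaller solution of $|u_1-u_2|=2g$, which exists because $s_1\ne s_2$. For $\xi<\xi_0$, the limiting determinant has two distinct real roots, the larger being
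\[
\Psi(\xi)=\frac{u_1+u_2}2+\sqrt{\frac{(u_1-u_2)^2}4-g^2}.
\]
Since $\Psi'(\xi)\to-\infty$ as $\xi\uparrow\xi_0$, there are $\xi_1<\xi_2<\xi_0$ with $\Psi(\xi_1)>\Psi(\xi_2)$. By Hurwitz's theorem, the two roots account for the two eigenvalues of $T_\alpha$ that tend to $\mu_0^2$. By Step~2, all other eigenvalues except the trivial one have limits of smaller modulus. Hence
\[
\sqrt{\bra(\alpha_0+\epsilon\xi_j)}=\mu_0+\epsilon\Psi(\xi_j)+o(\epsilon),\qquad j=1,2,
\]
and \eqref{eq:fail} holds for small $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:sbm}}\label{app:sbm}

We need an eigenvalue perturbation bound that survives as $n\to\infty$. It combines Lemma~\ref{lem:dyadic} with Henrici's method \cite{H}, using the Hilbert--Schmidt estimate for nilpotent matrices due to Gil' \cite{Gil}; see also \cite{B}.

\begin{lemma}\label{lem:hs}
Let $X=X_0+X_1+X_2$ be an $n\times n$ matrix, with $X_0$ Hermitian and $\|X_1\|_F\le b$. Suppose that $\|X'-X\|+2\lceil\log_2n\rceil\|X_2\|\le\xi$ for some $\xi\in(0,1)$. Then every eigenvalue of $X'$ lies within
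\[
\max\big\{2b/\sqrt{\log(1/\xi)},\ \sqrt{2\xi}\big\}
\]
of an eigenvalue of $X$.
\end{lemma}

\begin{proof}
In a Schur basis, $X=\Lambda+U$ with $\Lambda$ diagonal, where $U$ is the strictly upper triangular part of $X-X^*$. Thus $U=U_1+U_2$, where $U_j$ is the strictly upper triangular part of $X_j-X_j^*$. We have $\|U_1\|_F\le\sqrt2\,b$, and $\|U_2\|\le2\lceil\log_2n\rceil\|X_2\|$ by Lemma~\ref{lem:dyadic}. So $\|X'-\Lambda-U_1\|\le\xi$.

Let $z$ be an eigenvalue of $X'$ at distance $\delta>0$ from the spectrum of $X$. The matrix $Y=(zI-\Lambda)^{-1}U_1$ is strictly upper triangular, with $\|Y\|_F^2\le2b^2/\delta^2$. If $y_i$ is the norm of its $i$th row, then $|(Yx)_i|^2\le y_i^2\sum_{j>i}|x_j|^2$. Iterating this inequality gives
\[
\|Y^k\|^2\le\sum_{i_1<\dots<i_k}y_{i_1}^2\cdots y_{i_k}^2\le\frac{\|Y\|_F^{2k}}{k!}.
\]
By the Neumann series and Cauchy--Schwarz with weights $2^{-k}$,
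\[
\frac1\xi\le\|(zI-\Lambda-U_1)^{-1}\|\le\frac1\delta\sum_{k\ge0}\frac{\|Y\|_F^k}{\sqrt{k!}}\le\frac{\sqrt2}\delta\,e^{2b^2/\delta^2}.
\]
If $\delta>2b/\sqrt{\log(1/\xi)}$, the exponential is at most $\xi^{-1/2}$, and so $\delta\le\sqrt{2\xi}$.
\end{proof}

In the rest of the proof, implied constants depend only on $\kappa$, and all estimates hold with probability tending to one. Let $s=n\ell(p+q)$.

\emph{Concentration.} By Chernoff's inequality, $\sum_jm_{ij}\asymp s$ for all $i$, and hence $\bar c_i=\bar d_i\asymp\bar r_i\asymp s$. By \eqref{eq:cons}, $p_{ij}=(1+O(\e))\bar p_{ij}$. Given the graph, Hoeffding's inequality shows that $\sum_jw_{ji}\bar p_{ij}$ and $\sum_jw_{ij}\bar p_{ij}$ are within $O(\sqrt{s\log n})=O(\e s)$ of $\bar c_i$ and $\bar r_i$, for all $i$. Thus $a_{ij},d_i,c_i,r_i$ all equal their population values up to factors $1+O(\e)$.

\emph{Part (c).} We now have $\eta=O(\e)$, and every object has a fraction $O(1/n)$ of the wins. Theorem~\ref{thm:zermelo} applies to every order.

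\emph{Part (b).} The diagonal entries of $D$, $R$ and $\Delta_0$ are of order $s$, so $\vt_0,\chi_0\lesssim1$. Assume $q\le p$. There are $O(n^2q)$ edges between the communities, so testing with the $\pm1$ community vector gives $\gamma_2(0)\lesssim q/p$.

The unweighted Laplacian inside each community has expectation $p(\frac n2I-\one\one^\top)$. By the matrix Bernstein inequality \cite[Theorem~1.6]{T}, it deviates from this by $O(\sqrt{np\log n})=o(np)$ in norm. Hence $x^*Lx\gtrsim s\,x^*x$ whenever $x$ sums to zero on each community, which gives $\gamma_3(0)\gtrsim1$. For small enough $c_\kappa$, the hypotheses of Theorem~\ref{thm:exact}(b) hold. They do not involve the order.

\emph{Part (a).} All bounds below are uniform in $\alpha\ge0$. The Hermitian part of $M_\alpha$ is $(\Delta_\alpha+L)/2$, so $\|M_\alpha^{-1}\|\lesssim1/((1+\alpha)s)$, and the same holds for $\bar M_\alpha$. Bounding row and column sums gives $\|L\|\lesssim s$, $\|L-\bar L\|\lesssim\e s$ and $\|M_\alpha-\bar M_\alpha\|\lesssim\e(1+\alpha)s$. Therefore
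\begin{equation}\label{eq:close}
\|T_\alpha\|\lesssim1,\qquad\|\Pi T_\alpha-\Pi\bar T_\alpha\|\lesssim\e .
\end{equation}

Let $G$ be the strictly lower triangular part of $(m_{ij})$. Since the order is fixed in advance, its entries are independent. We have $\|\E G\|_F\le s$, and the matrix Bernstein inequality gives
\[
\|G-\E G\|\lesssim\ell\sqrt{n(p+q)\log n}\le s\e/\log n .
\]
The matrix $E$ is the entrywise product $\Gamma\circ G$, where
\[
\Gamma_{ij}=p_{ij}p_{ji}=\int_0^\infty u\,(\widehat\pi_ie^{-u\widehat\pi_i})(\widehat\pi_je^{-u\widehat\pi_j})\,du .
\]
So $\Gamma$ is positive semidefinite with diagonal $\frac14$. Schur's inequality \cite[Section~5.5]{HJ} then gives $\|\Gamma\circ Y\|\le\frac14\|Y\|$ for every matrix $Y$. This bound is deterministic, so the dependence of $\Gamma$ on $G$ is harmless. Hence $E=\Gamma\circ\E G+\Gamma\circ(G-\E G)$ is the sum of a matrix of Frobenius norm $O(s)$ and a matrix of operator norm $O(s\e/\log n)$.

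With the real diagonal matrix $\Omega=I-P_\alpha^{-1}D$, which satisfies $\|\Omega\|\lesssim1$, we have
\[
\Pi T_\alpha=\Omega+M_\alpha^{-1}(E\Omega+E^\top)-\one\one^\top T_\alpha/n .
\]
The last term has rank one and bounded norm. Thus $\Pi T_\alpha=\Omega+X_1+X_2$, with $\|X_1\|_F\lesssim1$ and $\|X_2\|\lesssim\e/\log n$. The same argument decomposes $\Pi\bar T_\alpha$. By \eqref{eq:close}, Lemma~\ref{lem:hs} applies in both directions with $b\lesssim1$ and $\xi\asymp\e$. The two spectra are therefore within Hausdorff distance $O(1/\sqrt{\log(1/\e)})$, and so are the two spectral radii. \qed

\end{document}
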